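# Capacitated Fair-Range $k$-Median with Many Disjoint Groups: A Sharp Bicriteria Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacitated fair-range clustering, one opens $k$ facilities with hard, non-uniform capacities and assigns clients to them. The number of open facilities from each demographic group must lie in a prescribed range. Gadekar and Thejaswi (2025) gave a polynomial-time $O(\log k)$-approximation for the $k$-median objective when the number of groups is constant, and ruled out every polynomial factor when the groups are many and intersect. We allow any number of groups and ask how far their upper bounds must be relaxed for a constant approximation to become possible.

For $k$-median with disjoint groups and exact capacities, the answer is a factor of two. We give a deterministic polynomial-time $O(\epsilon^{-7})$-approximation that respects all capacities and lower bounds, and multiplies $k$ and each upper bound by $2+\epsilon$, rounded up. With factor $2-\epsilon$ on the upper bounds, no polynomial approximation ratio is achievable unless $\mathsf P=\mathsf{NP}$. This holds even on trees and with no limit on the total number of centers.

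If capacities may be exceeded by a factor $1+\epsilon$, rounded up, then doubling $k$ and the upper bounds suffices for both $k$-median and $k$-means. The algorithms extend to intersecting groups with an additional additive error in the ranges. They rest on a reduction that replaces the capacities by counting constraints on a single laminar family.

## 1 Introduction

A clustering algorithm summarizes a set of clients by a few centers, chosen from a set of facilities, and sends every client to one of them. The $k$-median objective adds up the distances traveled, and the $k$-means objective adds up their squares. Applications often impose two more requirements. A center can serve only as many clients as its capacity allows. The centers must also represent given groups of facilities, each within a lower and an upper bound. Gadekar and Thejaswi [1] studied the two requirements together as *capacitated fair-range clustering*.

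Consider a conference that appoints area chairs and assigns submissions to them by topic. Each candidate has agreed to a personal workload, and no institution may supply more than a few chairs. There is one group per institution, so the number $t$ of groups grows with the instance.

The algorithms of [1] do not reach this regime in polynomial time. Their $O(\log k)$-approximation for $k$-median takes $(nk^t)^{O(1)}$ time, and their constant-factor algorithms are exponential in $k$. Their hardness results use intersecting groups. For disjoint groups, constant approximations are known without capacities [4, 5]. For capacities, they are known without groups, provided that $k$ or the capacities are slightly relaxed [9–11]. We know of no polynomial-time constant approximation, even a bicriteria one, that handles non-uniform capacities together with an unbounded number of groups. This leads to the following question.

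> **Question:** *With hard capacities and arbitrarily many groups, how much must the ranges be relaxed before a constant approximation can be computed in polynomial time?*

For $k$-median with disjoint groups, we determine the factor by which the upper bounds must grow. Our contributions are listed below, and all proofs appear in the appendices.

**Hardness of approximation.** With capacities, disjoint groups already make both objectives inapproximable, and moderate relaxation does not help. Suppose all upper bounds equal a fixed integer $b\ge2$. Unless $\mathsf P=\mathsf{NP}$, no polynomial ratio is achievable even with $2b-2$ centers per group and an unlimited total (Theorem 4.1). The instances are trees on which a feasible solution is trivial to find. The result also survives a small overload that depends on $b$.

**Approximation algorithms.** We give bicriteria algorithms that multiply $k$ and the upper bounds by $\gamma$, and the capacities by $\rho$, rounding up in each case (Theorem 5.1). The cost is compared with the optimum of the unrelaxed instance. The main settings, for $0<\epsilon\le1$, are these.

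| Objective | Upper bounds and $k$ | Capacities | Ratio |
|---|---|---|---|
| $k$-median | $\times(2+\epsilon)$ | exact | $O(\epsilon^{-7})$ |
| $k$-median, $k$-means | $\times 2$ | $\times(1+\epsilon)$ | $O(\epsilon^{-7})$, $O(\epsilon^{-8})$ |
| $k$-median, $k$-means | $\times(1+\epsilon)$ | $\times\, 2/\epsilon$ | $O(\epsilon^{-7})$ |

Neither the ratio nor the exponent of the running time depends on $t$.

*Disjoint groups.* All lower bounds are met exactly. The first row and Theorem 4.1 place the threshold at two. For example, with all upper bounds equal to a constant $b\ge2$, allowing $2b+1$ centers per group and no limit on the total gives a constant approximation for $k$-median. Allowing $2b-2$ gives no polynomial ratio unless $\mathsf P=\mathsf{NP}$.

*Intersecting groups.* If each facility belongs to at most $\lambda$ groups, the same guarantees hold with an additional additive error below $2\lambda$ at both ends of each range. A randomized variant has an error that does not depend on $\lambda$.

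*Matroids.* If the centers must be independent in a matroid, we obtain a constant approximation for $k$-median with exact capacities by opening a union of three independent sets (Corollary 5.6).

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 present the hardness result and the algorithms. Section 6 concludes and states what remains open.

## 2 Related work

Constraints on the number of centers per group include matroid median [5], whose best published ratio is $7.081$ [6], and fair-range clustering with disjoint groups [4]. With intersecting groups, even finding a feasible set is NP-hard [2], and later work turned to parameterized algorithms [3]. All of these results assume unlimited capacities.

For capacitated $k$-median without groups, the best published polynomial-time ratio with no violation is $O(\log k)$; see [7, 11]. Aardal et al. [8] obtain a constant ratio with about $2k$ centers. Li [9] uses $(1+\epsilon)k$ centers with soft capacities, and Demirci and Li [10] use $k$ centers with overload $1+\epsilon$. Dai and Li [11] recently simplified both results and extended the first to hard capacities. These algorithms relax $k$ less than ours does, but they control only the total number of centers. Friggstad and Wu [12] raise matroid constraints on the open facilities as an extension of their model, and note that it would contain capacitated $k$-median.

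Group quotas combined with non-uniform capacities are related to max-min allocation [17]. An agent corresponds to a remote set of clients, and an item to a group with upper bound one. Chakrabarty, Krishnaswamy and Kumar [18] develop a connection of this kind for $k$-center with heterogeneous capacities.

Our algorithm uses several known ideas. Its first step adapts the maximum-flow construction of An, Singh and Svensson [13] for capacitated facility location, within the round-or-cut method of Carr et al. [14]. Discarding long connections is the filtering of Lin and Vitter [16]. Sorting fractional items by size and giving up the first unit comes from Shmoys and Tardos [15]. The final rounding steps are standard [20–23]. The new ingredients are a smoothing of the clients' connection costs (Lemma 5.4) and a sweep that charges each client for at most one lost unit across all clusters (Lemma 5.5).

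## 3 The Capacitated Fair-Range Clustering Problem

**Definition 3.1.** An instance consists of clients $C$, facilities $F$, a rational metric $d$ on $C\cup F$, capacities $\zeta_f\in\mathbb Z_{\ge0}$, an integer $k$, and groups $G_1,\dots,G_t\subseteq F$ with integer bounds $\alpha_i\le\beta_i$. A solution is a set $S\subseteq F$ with an assignment $\sigma:C\to S$. It is *feasible* if

- $|S|\le k$,
- $\alpha_i\le|S\cap G_i|\le\beta_i$ for every $i$, and
- $|\sigma^{-1}(f)|\le\zeta_f$ for every $f\in S$.

Its cost is $\sum_{c}d(c,\sigma(c))^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means.

We assume that a feasible solution exists and write $\mathrm{OPT}$ for the least cost of one. A solution has *overload* $\rho$ if each $f\in S$ receives at most $\lceil\rho\zeta_f\rceil$ clients. Overload $1$ therefore means exact capacities.

We put $D_{fc}=d(f,c)^z$. For a vector $y$ on $F$ and $A\subseteq F$, we put $y(A)=\sum_{f\in A}y_f$. A family of sets is *laminar* if any two members are disjoint or nested. We use $n$ for the number of points of the metric.

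## 4 On the Hardness of Approximation with Disjoint Groups

Our lower bound holds on instances where the upper bounds and the capacities are the only effective constraints.

**Theorem 4.1.** *Fix $z\in\{1,2\}$ and integers $b\ge2$ and $a\ge1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always returns a solution that*

- *has at most $2b-2$ centers in each group,*
- *has overload $1+\frac1{b(b+1)}$, and*
- *costs at most $n^a\cdot\mathrm{OPT}$.*

*This holds on tree metrics with disjoint groups, $k=|F|$, all $\alpha_i=0$ and all $\beta_i=b$, even when one given facility forms a feasible solution by itself.*

Taking $b$ large rules out $(2-\epsilon)\beta_i+O(1)$ centers per group, for every fixed $\epsilon>0$.

**Technical overview.** The tree consists of sites that are far from each other. The clients of a site can be served locally in two ways: by one large facility, or by all of the site's small facilities. We call a site *active* if its large facility is closed.

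A group of small facilities shared by two sites prevents both from being active, unless its bound is doubled. A group of large facilities forces some site in a given class to be active, unless its bound is almost doubled. We are thus looking for a conflict-free set of sites that meets every class, under the promise that some conflict-free set contains about half of every class. We reduce the $(2+\epsilon)$-SAT problem of Austrin, Guruswami and Håstad [19] to this task. Appendix A has the details.

## 5 Approximation Algorithms for Any Number of Groups

Call a pair of rationals $(\gamma,\rho)$ *admissible* if $\gamma>1$, $\rho\ge1$ and
$$\rho(\gamma-1)>1,$$
and if in addition $\rho>1$ when $z=2$. For an admissible pair, define
$$K=\max\Big\{8,\ \frac{3\rho\gamma}{\rho(\gamma-1)-1}\Big\}.$$
For $z=1$, put $\theta=0$ and $\kappa=1$. For $z=2$, put $T=\lceil\rho\gamma/(\rho-1)\rceil$, $\theta=1/T$ and $\kappa=2T$.

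**Theorem 5.1.** *Let $(\gamma,\rho)$ be admissible. In polynomial time, one can compute a solution with overload $\rho$, at most $\lceil\gamma k\rceil$ centers, and cost $O(\gamma\kappa K^7)\cdot\mathrm{OPT}$. It can be made to satisfy any one of the following guarantees for all $i$.*

*(a) If the groups are laminar, and in particular if they are disjoint, then $\alpha_i\le|S\cap G_i|\le\lceil\gamma\beta_i\rceil$.*

*(b) If each facility lies in at most $\lambda\ge1$ groups, then $\alpha_i-2\lambda<|S\cap G_i|<\gamma\beta_i+2\lambda$.*

*(c) For arbitrary groups, $\alpha_i-\xi_i\le|S\cap G_i|\le\gamma\beta_i+\xi_i$, where $\xi_i=O(\sqrt{\gamma\beta_i\log 2t}+\log 2t)$.*

*The algorithms for (a) and (b) are deterministic. The algorithm for (c) runs in expected polynomial time.*

The three rows of the table in Section 1 are $(\gamma,\rho)=(2+\epsilon,1)$, $(2,1+\epsilon)$ and $(1+\epsilon,2/\epsilon)$. In each row $K=O(1/\epsilon)$. Taking $\epsilon=1/b$ in the first row gives the bound $2b+1$ mentioned there.

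### 5.1 Reducing capacities to laminar constraints

The main step does not depend on the groups. Let $P\subseteq[0,1]^F$ be a polytope with polynomial facet complexity and a polynomial-time separation algorithm. Let $\mathrm{OPT}_P$ be the least cost of a solution with exact capacities whose set of centers has its indicator vector in $P$. We assume that such a solution exists.

**Theorem 5.2.** *Let $(\gamma,\rho)$ be admissible. In deterministic polynomial time, one can compute $y\in P$ and a laminar family $\mathcal L$ on $F$ with the following property. Put $\hat y_f=\min\{1,\gamma y_f\}$. Suppose $S\subseteq F$ contains every $f$ with $\hat y_f=1$ and satisfies*
$$|S\cap A|\ge\lfloor\hat y(A)\rfloor\qquad\text{for all }A\in\mathcal L.\tag{1}$$
*Then $S$ admits an assignment with overload $\rho$ and cost $O(\gamma\kappa K^7)\cdot\mathrm{OPT}_P$.*

The idea is that scaling by $\gamma$ offers every client $\gamma$ units of supply for each unit of its demand. Rounding will destroy one unit, and $\rho(\gamma-1)>1$ says that the rest is enough. We carry this out in three phases.

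**Phase 1: opening the heavy facilities.** Facilities with $\gamma y_f\ge1$ cannot be scaled fully. We open them and assign part of the demand to them. The remaining demand gets a fractional assignment that can be scaled.

**Lemma 5.3.** *In polynomial time, one can compute a number $B\le2\,\mathrm{OPT}_P$, a point $y\in P$, and nonnegative matrices $g$ and $w$ on $F\times C$ with the following properties. Let $L=\{f:\gamma y_f\ge1\}$. The matrix $g$ is supported on $L\times C$, and every client satisfies $q_c:=1-\sum_fg_{fc}=\sum_fw_{fc}$. Moreover:*

*(i) for $f\notin L$, we have $w_{fc}\le q_cy_f$ for all $c$, and $\sum_cw_{fc}\le\zeta_fy_f$;*

*(ii) for $f\in L$, we have $\sum_cg_{fc}+\rho\gamma\sum_cw_{fc}\le\rho\zeta_f$;*

*(iii) $\sum_{f,c} D_{fc}g_{fc}\le(\gamma+1)B$ and $W:=\sum_{f,c} D_{fc}w_{fc}\le\kappa(\gamma+2)B$.*

From now on, we consider only clients with $q_c>0$. A *pair* means $(f,c)$ with $w_{fc}>0$, and it *carries* $w_{fc}$. Put $\ell_f=\sum_cw_{fc}$ and $F'=\{f\notin L:\ell_f>0\}$.

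**Phase 2: smoothing the connection costs.** Clients that share a facility may have very different connection costs, so they cannot all be rerouted over the same distance. We give every client a radius by averaging costs back and forth along $w$. Most pairs then join a client and a facility of comparable radii. A client whose radius is far too large for a facility hands that part of its demand to other clients of the facility, called *hosts*.

**Lemma 5.4.** *In polynomial time, one can compute numbers $\varphi_c\ge0$, a host set $H_f\subseteq\{c:w_{fc}>0\}$ for each $f\in F'$, and a partition of the pairs into* discarded, safe, delegated *and* regular *pairs. Safe pairs have $f\in L$, and delegated and regular pairs have $f\in F'$. With $r_c=\varphi_c^{1/z}$, the following hold.*

*(i) $\sum_cq_c\varphi_c\le3W$.*

*(ii) The discarded pairs of $c$ carry at most $q_c/K$ in total. Every other pair has $D_{fc}\le K\varphi_c$.*

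*(iii) If $(f,c)$ and $(f,c')$ are regular, then $\varphi_{c'}\le2K^2\varphi_c$.*

*(iv) The delegated pairs of $f\in F'$ carry at most $\ell_f/K$ in total, and $\sum_{h\in H_f}w_{fh}\ge\ell_f/2$.*

*(v) If $(f,c)$ is delegated and $h\in H_f$, then $r_c>0$, $r_h\le r_c/2$ and $d(c,h)\le2K^{1/z}r_c$.*

**Phase 3: sweeping by size.** Let $N(c)$ be the set of facilities that form a regular pair with $c$. For a facility in some $N(c)$, define its *size*
$$s_f=\frac1{y_f}\sum_{c:\,f\in N(c)}w_{fc}.$$
By Lemma 5.3(i), $s_f\le\zeta_f$.

We group facilities into clusters and impose (1) on the prefixes of each cluster in order of decreasing size. This guarantees all of a cluster's supply except that of its first unit of $\hat y$-mass. The danger is that one client depends on the first units of many clusters. The next lemma prevents this. In it, $e_f$ is the mass given up at $f$.

**Lemma 5.5.** *In polynomial time, one can compute disjoint clusters $Z\subseteq\bigcup_cN(c)$, a laminar family $\mathcal L$, and numbers $e_f\in[0,\hat y_f]$ for $f\in\bigcup_cN(c)$, such that:*

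*(i) $\sum_{f\in N(c)}e_f\le1$ for every $c$, and $e_f=\hat y_f$ whenever $f$ is in no cluster;*

*(ii) if $S$ satisfies (1), then $\sum_{f\in S\cap Z}s_f\ge\sum_{f\in Z}s_f(\hat y_f-e_f)$ for every cluster $Z$;*

*(iii) if $N(c)$ meets $Z$, then $d(c,f)\le7(8K^7)^{1/z}r_c$ for every $f\in Z$.*

Appendix B proves the three lemmas and derives Theorem 5.2 from them.

### 5.2 Meeting the fair-range constraints

We apply Theorem 5.2 with
$$P=\{y\in[0,1]^F:\ y(F)\le k,\ \ \alpha_i\le y(G_i)\le\beta_i\text{ for all }i\}.\tag{2}$$
Distances and capacities then play no further role. It remains to round $\hat y$ so that (1) holds and the group counts change little. Appendix C does this in three ways, one for each part of Theorem 5.1. Taking $P$ to be a matroid polytope instead gives the following.

**Corollary 5.6.** *Suppose the centers must be independent in a matroid given by an independence oracle, and let $(\gamma,\rho)$ be admissible. In deterministic polynomial time, one can find a union of $\lceil\gamma\rceil$ independent sets, and an assignment to it with overload $\rho$, of cost $O(\gamma\kappa K^7)$ times the optimum. In particular, three sets give a constant ratio for $k$-median with exact capacities. For fixed $\epsilon>0$, two sets give a constant ratio for both objectives with overload $1+\epsilon$.*

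## 6 Conclusions and Discussion

**Conclusions.** For capacitated $k$-median with arbitrarily many disjoint groups, we located the point at which relaxing the upper bounds restores approximability. Below a factor of two, no polynomial ratio is possible unless $\mathsf P=\mathsf{NP}$. Above it, a constant ratio is possible with exact capacities, when $k$ grows by the same factor. For $k$-means, the same threshold holds in the limit of vanishing overload.

**Limitations.** Our algorithms are bicriteria. We do not obtain a constant approximation with no violation for a constant number of groups, so that way of improving the $O(\log k)$ bound of [1] remains open. Theorem 4.1 shows that the group bounds must grow, but not that $k$ must. For $k$-means we need an overload greater than one. We do not claim that the trade-off $\rho(\gamma-1)>1$ is optimal when $\gamma$ is bounded away from two. The constants are large, and the algorithm uses the ellipsoid method.

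**Broader impact.** An upper bound on a group often expresses a policy decision, and doubling it may be unacceptable. Theorem 4.1 shows that, in the worst case, insisting on much less rules out any polynomial cost guarantee for efficient algorithms. Which requirement should give way has to be decided by those responsible for the application.

## A On the Hardness of Approximation with Disjoint Groups

We use the following result, with the parameter renamed.

**Theorem A.1** (Austrin, Guruswami and Håstad [19]). *Fix $b\ge2$. Given a CNF formula with $2b-1$ literals in every clause, it is NP-hard to distinguish between two cases. In the yes case, some assignment makes at least $b-1$ literals true in every clause. In the no case, the formula is unsatisfiable.*

### Proof of Theorem 4.1

**Construction.** We first define a set of sites, a partition of the sites into classes, and a conflict graph on the sites.

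- Each occurrence of a literal is a site. The $2b-1$ occurrences in a clause form a class.
- Suppose a variable has occurrences $o_1,\dots,o_m$. For each $j\in\{1,\dots,m\}$, create two sets $X_j$ and $Y_j$ of $b$ new sites each. The set $X_j\cup Y_j$ is a class.
- Every site of $Y_j$ conflicts with every site of $X_{j+1}$, with indices taken modulo $m$.
- The site $o_j$ conflicts with all of $Y_j$ if the occurrence is positive, and with all of $X_j$ if it is negative.

Each site $v$ has between $1$ and $b+1$ conflicts. Put $U=b(b+1)$ and $m_v=b\cdot\deg(v)$, so that $m_v\le U$. At site $v$, place

- $m_vU$ clients,
- one large facility of capacity $m_vU$, and
- $b$ small facilities of capacity $U$ for each conflict at $v$.

The $2b$ small facilities of a conflict form a group. The large facilities of a class form a group. One spare facility of capacity $|C|$ forms a group by itself. These groups are disjoint. Set all $\alpha_i=0$, all $\beta_i=b$, and $k=|F|$.

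The tree has the spare facility as its root. Each site has a hub, joined to the root by an edge of length $M=4n^{a+1}+1$. The site's clients and facilities are joined to the hub by edges of length $1$. The spare facility alone is a feasible solution.

**Yes case.** Fix an assignment as in Theorem A.1. Declare active the true occurrences, the sets $X_j$ of true variables, and the sets $Y_j$ of false variables. No two active sites conflict, and every class has at most $b$ inactive sites.

Open all small facilities at active sites, and the large facility at every other site. Each group then has at most $b$ open facilities, and every client can be served at its own site. Hence $\mathrm{OPT}\le2^z|C|\le4n$.

**No case.** Suppose a solution has at most $2b-2$ centers per group, overload $1+1/U$, and cost below $M$. Then every client is served at its own site. Call a site active if its large facility is closed. Every class has at least $2b-1$ sites, so it contains an active one.

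A small facility serves at most $U+1$ clients, and $(m_v-1)(U+1)<m_vU$. So an active site has all of its small facilities open. Two conflicting active sites would therefore open $2b$ facilities of one group, which is impossible.

Fix a variable. If $X_{j+1}$ contains an active site, then $Y_j$ does not, so $X_j$ does. Hence one of two things happens. Either every $X_j$ contains an active site and no $Y_j$ does, or every $Y_j$ contains an active site and no $X_j$ does. Set the variable to true in the first case and to false in the second.

An active positive occurrence $o_j$ excludes active sites in $Y_j$, so its variable is true. Likewise, an active negative occurrence has a false variable. Every clause has an active occurrence, so the formula is satisfiable. This is a contradiction.

An algorithm as in Theorem 4.1 thus returns cost at most $4n^{a+1}<M$ in the yes case, and cost at least $M$ in the no case. It distinguishes the two cases. ∎

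## B Reducing Capacities to Laminar Constraints

### B.1 Proof of Lemma 5.3

Fix $B\ge0$. Let $\mathcal Q_B$ be the set of $(x,y)$ with $y\in P$ and $x\ge0$ such that
$$\sum_fx_{fc}=1\ \text{ for all }c,\qquad \sum_{f,c}D_{fc}x_{fc}\le B,\qquad x_{fc}=0\ \text{ whenever }D_{fc}>B.$$
Put $Q=|C||F|$.

**States.** A *state* consists of sets $L^-\subseteq L\subseteq F$ and $C^-\subseteq C$, together with a nonnegative matrix $g^-$ on $L^-\times C^-$. Its entries are multiples of $1/Q$, and it satisfies
$$\sum_cg^-_{fc}=\zeta_f\ \ (f\in L^-),\qquad q_c:=1-\sum_fg^-_{fc}\ge0\ \ (c\in C^-),\qquad\sum_{f,c} D_{fc}g^-_{fc}\le(\gamma+1)B.$$
Given a state and a point $(x,y)$, consider the following linear system in $w\ge0$ on $F\times C^-$:
$$
\begin{aligned}
&\textstyle\sum_fw_{fc}=q_c &&(c\in C^-),\\
&\textstyle w_{fc}\le q_cy_f,\quad\sum_cw_{fc}\le\zeta_fy_f &&(f\notin L),\\
&\textstyle\sum_cw_{fc}\le\sum_{c\in C^-}x_{fc} &&(f\in L\setminus L^-),\\
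&\textstyle\sum_cw_{fc}\le\theta\zeta_f &&(f\in L^-),\\
&\textstyle\sum_{f,c}D_{fc}w_{fc}\le\kappa(\gamma+2)B.
\end{aligned}\tag{R}
$$

**Claim B.1.** *Let $(x,y)$ be the incidence vector of a solution $(S,\sigma)$ with exact capacities and cost at most $B$. Then (R) is solvable for every state.*

*Proof.* Start a random walk with mass $q_c$ at each $c\in C^-$. From a client $c$, the walk moves to $f=\sigma(c)$. If $f\notin L^-$, it stops. Otherwise it moves to a client $c'\in C^-$ with probability $g^-_{fc'}/\zeta_f$ and continues.

Let $V^j_c$ be the total mass that visits $c$ during the walk's first $j$ visits to clients. Then $V^1_c=q_c\le1$. By induction and the capacity constraints,
$$V^{j+1}_c=q_c+\sum_{f\in L^-:\,\zeta_f>0}\frac{g^-_{fc}}{\zeta_f}\sum_{c'\in C^-:\,\sigma(c')=f}V^j_{c'}\ \le\ q_c+\sum_fg^-_{fc}=1.$$
So the total number of visits has finite expectation, and the walk stops almost surely. Three further bounds follow:

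- each step $c\to\sigma(c)$ carries total mass at most $1$;
- each facility $f$ is entered by total mass at most $\sum_{c\in C^-}x_{fc}\le\zeta_fy_f$;
- each step $f\to c$ carries total mass at most $g^-_{fc}$.

The $z$-th powers of the step lengths, weighted by mass, therefore sum to at most $B+(\gamma+1)B$.

For $z=1$, let $w_{fc}$ be the mass that starts at $c$ and stops at $f$. No mass stops in $L^-$ or at a closed facility, and $w_{fc}\le q_c$. With the bounds above, this gives the first four lines of (R). The triangle inequality gives the last line.

For $z=2$, also draw $\tau$ uniformly from $\{1,\dots,T\}$, independently of the walk. Stop the walk at its $\tau$-th visit to a facility if it has not stopped earlier, and define $w$ as before. Stopping early only decreases the masses bounded above. The mass that now stops at $f\in L^-$ is at most $1/T$ times the total mass entering $f$ in the original walk, so it is at most $\theta\zeta_f$.

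A walk now has fewer than $2T$ steps. By the triangle and Cauchy–Schwarz inequalities, the squared distance between its ends is at most $2T=\kappa$ times the sum of its squared step lengths. This gives the last line of (R). ∎

**The state of a point.** Given $(x,y)\in\mathcal Q_B$, let $L=\{f:\gamma y_f\ge1\}$. Build a network with

- an arc of capacity $1$ from the source to each client,
- an arc of capacity $\lceil Q\gamma x_{fc}\rceil/Q$ from each client $c$ to each $f\in L$, and
- an arc of capacity $\zeta_f$ from each $f\in L$ to the sink.

Compute a maximum flow $g^*$ whose values are multiples of $1/Q$. Only pairs with $x_{fc}>0$, and hence $D_{fc}\le B$, have positive capacity. Therefore
$$\sum_{f,c}D_{fc}g^*_{fc}\le\gamma B+|C||F|\cdot B/Q=(\gamma+1)B.$$

Let $C^-$ and $L^-$ be the clients and facilities that are reachable from the source in the residual network. The maximality of $g^*$ and the definition of reachability give three facts.

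1. Every $f\in L^-$ is saturated, and all of its flow comes from $C^-$.
2. Every $c\notin C^-$ sends one full unit, all of it to $L\setminus L^-$.
3. For $c\in C^-$ and $f\in L\setminus L^-$, the arc is saturated, so $g^*_{fc}\ge\gamma x_{fc}$.

Restricting $g^*$ to $L^-\times C^-$ thus gives a state.

Suppose (R) has a solution $w$ for this state and this point. Extend $w$ by zero to all clients. Obtain $g$ from $g^*$ by erasing the entries with $c\in C^-$ and $f\in L\setminus L^-$. Then $1-\sum_fg_{fc}=\sum_fw_{fc}$ for every client, and parts (i) and (iii) of the lemma hold.

It remains to check part (ii). For $f\in L\setminus L^-$, fact 3 gives
$$\sum_cg_{fc}+\rho\gamma\sum_cw_{fc}\le\sum_{c\notin C^-}g^*_{fc}+\rho\sum_{c\in C^-}g^*_{fc}\le\rho\zeta_f.$$
For $f\in L^-$, the same quantity is at most $(1+\rho\gamma\theta)\zeta_f$. This is at most $\rho\zeta_f$ by the choice of $\theta$.

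**Finding a suitable point.** Let $\mathcal Q^*_B$ consist of the points of $\mathcal Q_B$ for which (R) is solvable for every state. There are finitely many states, each of polynomial encoding length. The point $(x,y)$ enters (R) only linearly, through the right-hand sides. So $\mathcal Q_B^*$ is a polytope of polynomial facet complexity. By Claim B.1, it is nonempty when $B\ge\mathrm{OPT}_P$.

For such a polytope, the ellipsoid method finds a point or reports emptiness in polynomial time, given a separation oracle [24]. We answer a query as follows. If the point is outside $\mathcal Q_B$, we separate it from $\mathcal Q_B$. Otherwise we compute its state and try to solve (R). If (R) is solvable, we stop with success. If it is not, Farkas' lemma yields an inequality of polynomial size that is valid for $\mathcal Q^*_B$ and violated by the query.

Every answer given before we stop is correct for $\mathcal Q^*_B$. So if $B\ge\mathrm{OPT}_P$, either we stop with success, or the method outputs a point of $\mathcal Q_B^*$, where the same test succeeds.

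Finally, let $D_{\min}$ be the least positive $D_{fc}$. Try $B=0$, and then $B=2^jD_{\min}$ for $j=0,1,\dots$. The first success occurs after polynomially many trials and has $B\le2\,\mathrm{OPT}_P$. ∎

### B.2 Proof of Lemma 5.4

Set $\Phi_f=0$ for $f\notin F'$. Define the remaining values by
$$\varphi_c=\sum_f\frac{w_{fc}}{q_c}\Big(D_{fc}+\frac{\Phi_f}2\Big),\qquad\Phi_f=\sum_c\frac{w_{fc}}{\ell_f}\big(D_{fc}+\varphi_c\big)\quad(f\in F').\tag{3}$$
Substituting the second equation into the first gives $\varphi=\varphi^0+A\varphi$. Here $\varphi^0\ge0$, and $A\ge0$ has row sums at most $1/2$. So (3) has a unique solution. It is nonnegative and can be found by Gaussian elimination.

Multiplying the first equation by $q_c$ and summing gives
$$\sum_cq_c\varphi_c=W+\frac12\sum_{f\in F'}\ell_f\Phi_f\le W+\frac12\Big(W+\sum_cq_c\varphi_c\Big).$$
This proves (i).

Classify each pair $(f,c)$ by the first rule that applies:

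1. it is *discarded* if $D_{fc}+\Phi_f/2>K\varphi_c$;
2. it is *safe* if $f\in L$;
3. it is *delegated* if $\varphi_c>K\Phi_f$;
4. otherwise it is *regular*.

Let $H_f=\{h:w_{fh}>0,\ D_{fh}+\varphi_h\le2\Phi_f\}$.

Markov's inequality applied to the first average in (3) gives (ii). Applied to the second average, it gives both parts of (iv). Because the defining inequalities of the excluded pairs are strict, these bounds also hold when an average is zero.

If $(f,c)$ and $(f,c')$ are regular, then $\varphi_{c'}\le K\Phi_f\le2K^2\varphi_c$. This is (iii).

For (v), let $(f,c)$ be delegated and $h\in H_f$. Then $\varphi_c>0$, and
$$D_{fh}+\varphi_h\le2\Phi_f<2\varphi_c/K\le\varphi_c/4.$$
Since $z\le2$, both $r_h$ and $d(f,h)$ are at most $r_c/2$. Also $d(c,f)\le K^{1/z}r_c$ by (ii). The triangle inequality finishes the proof. ∎

### B.3 Proof of Lemma 5.5

Process the facilities of $\bigcup_cN(c)$ in order of nonincreasing size. We maintain a set $R$ of *waiting* facilities, initially empty, and a collection of clusters. Each cluster has a *founder*, which is a client, and a *core*, which is the set of facilities it had when it was created. Write $\mu(c)=\hat y(R\cap N(c))$.

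Process a facility $f$ by the first rule that applies.

1. Suppose some client $c$ with $f\in N(c)$ is such that $N(c)$ meets the core of an existing cluster. Add $f$ to one such cluster and set $e_f=0$.
2. Otherwise, let $c_0$ maximize $\mu(c)$ among the clients with $f\in N(c)$. If $\mu(c_0)+\hat y_f<1$, add $f$ to $R$ and set $e_f=\hat y_f$.
3. Otherwise, set $e_f=1-\mu(c_0)$. Create a cluster with founder $c_0$ and core $(R\cap N(c_0))\cup\{f\}$, and remove the core from $R$.

Only rule 2 increases a value $\mu(c)$. By the choice of $c_0$, it keeps all these values below $1$. Hence $0\le e_f\le\hat y_f$ under every rule.

List each cluster in processing order, and let $\mathcal L$ consist of all prefixes of all clusters. This family is laminar.

*Part (i).* Fix a client $c$. As long as $N(c)$ meets no core, no facility of $N(c)$ has left $R$. During this time, the sum of $e_f$ over the processed part of $N(c)$ equals $\mu(c)$, which is below $1$.

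Consider the step at which $N(c)$ first meets a core, if there is one. The sum grows in this step only if the current facility is in $N(c)$. In that case it grows by $1-\mu(c_0)\le1-\mu(c)$, so it stays at most $1$. Every later facility of $N(c)$ falls under rule 1 and adds nothing.

A facility in no cluster was placed in $R$ by rule 2, so it has $e_f=\hat y_f$.

*Part (ii).* By construction, every prefix $A$ of a cluster has $e(A)=\min\{1,\hat y(A)\}$. So (1) implies
$$|S\cap A|\ge\lfloor\hat y(A)\rfloor\ge\hat y(A)-e(A).$$
For every $\tau\ge0$, the set $A_\tau=\{f\in Z:s_f>\tau\}$ is empty or a prefix of $Z$. Therefore
$$\sum_{f\in S\cap Z}s_f=\int_0^\infty|S\cap A_\tau|\,d\tau\ge\int_0^\infty\big(\hat y(A_\tau)-e(A_\tau)\big)\,d\tau=\sum_{f\in Z}s_f(\hat y_f-e_f).$$

*Part (iii).* View the regular pairs as the edges of a bipartite graph. A core facility is adjacent to the founder. Every other member of the cluster is within three edges of the founder.

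So if $N(c)$ meets $Z$, then $c$ is joined to any $f\in Z$ by a walk of at most seven edges. This walk visits at most three further clients. By Lemma 5.4(iii), each of them has $\varphi$-value at most $(2K^2)^3\varphi_c$. By Lemma 5.4(ii), each edge of the walk then has length at most $(8K^7)^{1/z}r_c$. ∎

### B.4 Proof of Theorem 5.2

Take $y$ from Lemma 5.3 and $\mathcal L$ from Lemma 5.5. Let $S\supseteq L$ satisfy (1). We construct a fractional assignment to $S$. It uses $g$ for part of the demand and routes the remaining $q_c$ units of each client as follows.

**Outlets.** Each non-discarded pair $(f,c)$ gives the client $c$ an *outlet* of limited volume.

- A safe pair has volume $\rho\gamma w_{fc}$. Demand sent through it is served by $f$.
- A delegated pair has volume $\rho\gamma w_{fc}$. Demand sent through it is handed to the hosts $h\in H_f$, in proportion to $w_{fh}$.
- A regular pair has volume $\rho\gamma w_{fc}(1-e_f/\hat y_f)$. Demand sent through it goes to the cluster of $f$. The volume is zero if $f$ is in no cluster.

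For $f\in F'$ we have $\hat y_f=\gamma y_f$ and $w_{fc}\le q_cy_f$. Lemma 5.5(i) therefore gives
$$\sum_{f\in N(c)}\gamma w_{fc}\frac{e_f}{\hat y_f}\le q_c\sum_{f\in N(c)}e_f\le q_c.$$
Together with Lemma 5.4(ii), this shows that the outlets of $c$ have total volume at least
$$\rho\big(\gamma(1-1/K)-1\big)q_c.\tag{4}$$

**All demand is routed.** Process the clients in order of nonincreasing radius. Each client sends all the demand it holds through its outlets. By Lemma 5.4(v), delegated demand moves only to clients that are processed later.

By Lemma 5.4(iv), a client $h$ receives at most
$$\sum_{f:\,h\in H_f}\frac{\rho\gamma\ell_f}{K}\cdot\frac{w_{fh}}{\ell_f/2}\le\frac{2\rho\gamma}Kq_h$$
from other clients. So $c$ holds at most $(1+2\rho\gamma/K)q_c$ when it is processed. This is at most (4), because $3\rho\gamma/K\le\rho(\gamma-1)-1$.

**Loads.** By Lemma 5.3(ii), a facility $f\in L$ receives at most $\rho\zeta_f$ from $g$ and the safe outlets together. A cluster $Z$ receives at most
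$$\sum_{f\in Z}\rho\gamma\,y_fs_f\Big(1-\frac{e_f}{\hat y_f}\Big)=\rho\sum_{f\in Z}s_f(\hat y_f-e_f)\le\rho\sum_{f\in S\cap Z}s_f,$$
where the last step is Lemma 5.5(ii). Divide this demand among the facilities of $S\cap Z$ so that each $f$ gets at most $\rho s_f\le\rho\zeta_f$. The clusters are disjoint from each other and from $L$, so no capacity is used twice.

**Cost.** Follow a piece of demand that starts at $c$. Each delegation at least halves the radius of the client holding it. By Lemma 5.4(v), all its delegations together move it at most $4K^{1/z}r_c$. It then leaves through a safe or regular outlet of a client with radius at most $r_c$. By Lemmas 5.4(ii) and 5.5(iii), this last move has length at most $7(8K^7)^{1/z}r_c$.

The piece is therefore served within distance $11(8K^7)^{1/z}r_c$ of $c$. By Lemmas 5.4(i) and 5.3(iii), the total cost is at most
$$(\gamma+1)B+8\cdot11^zK^7\sum_cq_c\varphi_c\le(\gamma+1)B+24\cdot11^zK^7\kappa(\gamma+2)B=O(\gamma\kappa K^7)\cdot\mathrm{OPT}_P.$$

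A minimum-cost flow with the integer capacities $\lceil\rho\zeta_f\rceil$ gives an integral assignment to $S$ of no greater cost. ∎

## C Meeting the Fair-Range Constraints

### C.1 Proof of Theorem 5.1

Apply Theorem 5.2 to the polytope (2), for which $\mathrm{OPT}_P=\mathrm{OPT}$. Since $y\le\hat y\le\gamma y$,
$$\hat y(F)\le\gamma k,\qquad\alpha_i\le\hat y(G_i)\le\gamma\beta_i.\tag{5}$$
Let $\mathcal L'$ consist of $\mathcal L$, the set $F$ and all singletons. This family is laminar. In each part, we find the indicator vector $v$ of a set $S$ such that
$$\lfloor\hat y(A)\rfloor\le v(A)\le\lceil\hat y(A)\rceil\qquad\text{for all }A\in\mathcal L'.\tag{6}$$
Such a set meets the hypothesis of Theorem 5.2 and has at most $\lceil\gamma k\rceil$ members. So only the group counts remain to be checked.

*Part (a).* Impose the inequalities (6) for the groups as well. The incidence matrix of a union of two laminar families is totally unimodular [25], and $\hat y$ satisfies the system. So an integral solution exists and can be found in polynomial time. By (5) and the integrality of $\alpha_i$, it satisfies $\alpha_i\le|S\cap G_i|\le\lceil\gamma\beta_i\rceil$.

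*Part (b).* We use the argument of Beck and Fiala [20], as adapted to matroids in [21]. Start from $v=\hat y$. Let $X$ be the current set of fractional coordinates, and suppose it is nonempty. Call $A\in\mathcal L'$ *tight* if $v(A)$ is an integer. Call a group *large* if it has more than $2\lambda$ members in $X$.

The nonempty restrictions of tight sets to $X$ form a laminar family. Remove from each member the members strictly inside it. The nonempty remainders are disjoint, and their indicator vectors span those of the family. Each remainder has an integral sum, so it has at least two elements. The tight sets therefore impose at most $|X|/2$ independent equations on $X$. Counting incidences shows that there are fewer than $|X|/2$ large groups.

Hence some nonzero direction supported on $X$ preserves the sums of all tight sets and all large groups. Move along it until another set of $\mathcal L'$ becomes tight. This happens because the singletons belong to $\mathcal L'$, and the move preserves (6). After at most $|\mathcal L'|$ moves, $v$ is integral.

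The sum of a group is unchanged while the group is large. Afterwards it changes by less than $2\lambda$ in total. Now apply (5).

*Part (c).* Start from $v=\hat y$. While at least two coordinates are fractional, take a minimal set $A\in\mathcal L'$ that contains at least two of them. Apply the randomized step of Srinivasan [22] to two fractional coordinates in $A$. This step preserves their sum and their expectations, and makes one of them integral. If one fractional coordinate $v_f$ remains at the end, set it to $1$ with probability $v_f$ and to $0$ otherwise.

A set of $\mathcal L'$ that contains both chosen coordinates keeps its sum. A set that contains exactly one of them lies strictly inside $A$, so it has no other fractional coordinate. Thus (6) is preserved throughout.

The resulting variables have marginals $\hat y$. They are negatively correlated, so their sums over subsets satisfy the Chernoff bounds [22, 23]. By a union bound, with probability at least $1/2$ every group satisfies
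$$|v(G_i)-\hat y(G_i)|=O\big(\sqrt{\hat y(G_i)\log2t}+\log2t\big).$$
Repeat the rounding until this holds, and apply (5). ∎

### C.2 Proof of Corollary 5.6

Apply Theorem 5.2 to the independent-set polytope of the matroid. Let $\operatorname{rk}$ be its rank function and put $m=\lceil\gamma\rceil$. For $A'\subseteq A\subseteq F$,
$$\hat y(A)\le|A\setminus A'|+\gamma\,y(A')\le|A\setminus A'|+m\operatorname{rk}(A').$$
By the matroid union theorem [25], the minimum of the right-hand side over $A'$ is the rank of $A$ in the $m$-fold union of the matroid. So $\hat y$ lies in the independent-set polytope of that union.

The laminar system (6) defines an integral generalized polymatroid, which also contains $\hat y$. The intersection of an integral generalized polymatroid with a matroid polytope is integral, and a vertex of it can be found in polynomial time [25]. Such a vertex is the indicator vector of a union of $m$ independent sets that satisfies (6). Theorem 5.2 supplies the assignment. The two special cases are $(\gamma,\rho)=(3,1)$ and $(2,1+\epsilon)$. ∎
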